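\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for the Projection-based Prediction-Correction Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed consensus optimization asks a network of agents to minimize a sum of private functions over the intersection of private convex sets. Long's Projection-based Prediction-Correction Method (PPCM) treats this task as a monotone variational inequality, and its main theorem asserts that the iterates converge to a solution. This paper gives a short proof. Three inequalities, one for each side of a triangle, telescope to the contraction estimate, and the optimal step is handled by comparing it with the unit step. One lemma replaces five, no lower bound on the step length or the search direction is needed, and the contraction constant improves by a factor of four. The original statement omits a condition on the parameter matrices that its proof uses. We show by example that the statement is false without such a condition, and prove it under one that includes the standard variable metric hypothesis. No assumption on the problem is added.
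\end{abstract}

\section{Introduction}

Estimation in sensor networks, dispatch in power grids and the training of learning models often involve data held by many devices. The devices must agree on a solution of
\begin{equation}
    \min_{x}\ \sum_{i=1}^N f_i(x) \quad \text{s.t.}\quad x \in \bigcap_{i=1}^N \mathcal{X}_i,
    \label{P}
\end{equation}
although device $i$ knows only $f_i$ and $\mathcal{X}_i$. Nedi\'c et al.~\cite{NOP} solved such problems by combining averaging with projected subgradient steps. Long~\cite{Long} proposed PPCM, in which each agent selects its own parameters. The main result of that work, \cite[Theorem 4.7]{Long}, is the convergence of the whole primal-dual sequence to a solution.

The method belongs to a well-studied family. He~\cite{He} and Sun~\cite{Sun} developed projection and contraction methods, which are relatives of Korpelevich's extragradient method~\cite{Kor} with a computed step length. He et al.~\cite{HLQ} used alternating projections as predictors for structured problems, and Cai et al.~\cite{CGH} gave a unified analysis of the family. The most compact treatment of a projected corrector with this step length that we know is that of Dong et al.~\cite[Section 3.1]{DJG}, in a fixed Euclidean metric. It expands a projection inequality, estimates the cross terms, completes a square, and then needs separate lower bounds for the step length and the direction. The proof in \cite[Lemmas 4.2--4.6]{Long} is of the same kind. Another route is the hybrid proximal extragradient framework of Solodov \& Svaiter~\cite{SS}, of which Shen et al.~\cite{Shen} give an over-relaxed variable metric version. It relies on enlargements of maximal monotone operators. Combettes \& V\~u~\cite{CV} developed the general theory of Fej\'er sequences in changing metrics.

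This paper proves the convergence theorem in Lemma~\ref{lem:con} and Theorem~\ref{thm:main}, from monotonicity and the projection inequality. The three sign conditions that we start from are those of the projection and contraction literature \cite{He,CGH}, and the final compactness argument is the usual one of Fej\'er type. The simplification lies in between: a telescoping sum replaces the cross-term estimates and the completed square, and a single comparison replaces the lower bounds. The same argument covers the unit step used in decentralized computation.

One qualification is unavoidable. Read literally, \cite[Theorem 4.7]{Long} lets the parameter matrices $H_k$ vary freely, subject only to an acceptance test, and Section~\ref{sec:ex} shows that it is then false. We therefore state a condition, (H) below, for what the original proof takes for granted. Remark~\ref{rem:H} explains why no case covered by that proof is lost.

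\section{Preliminaries}

\subsection{Norm}

For a symmetric positive definite matrix $H$, write $\langle a,b\rangle_H = a^THb$ and $\|a\|_H^2 = \langle a,a\rangle_H$. Norms without a subscript are Euclidean, and $H \succeq H'$ means that $H-H'$ is positive semidefinite. The function
\begin{equation*}
    w \mapsto \|w-a\|_H^2-\|w-b\|_H^2 = 2\langle w,b-a\rangle_H + \|a\|_H^2-\|b\|_H^2
\end{equation*}
is affine. Hence
\begin{equation}
    \langle w-z,\,b-a\rangle_H \ge 0
    \quad\Longrightarrow\quad
    \|z-a\|_H^2-\|z-b\|_H^2 \le \|w-a\|_H^2-\|w-b\|_H^2 .
    \label{affine}
\end{equation}

\subsection{Properties of projection}

Let $\Omega$ be a product of nonempty closed convex sets, let $P_\Omega$ be the Euclidean projection onto it, and let $H$ be a positive multiple of the identity on each factor. Then, for every $z$,
\begin{equation}
    \langle P_\Omega[z]-z,\ w-P_\Omega[z]\rangle_H \ge 0, \quad \forall w\in\Omega.
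    \label{proj}
\end{equation}
Indeed, $P_\Omega$ acts factor by factor. On each factor the Euclidean form of \eqref{proj} is the first-order condition for the nearest point, and \eqref{proj} is a positive combination of these conditions.

\subsection{Optimality condition in variational inequality form}

Consider $\min\{f(x) : Cx=d,\ x\in\mathcal{X}\}$, where $f$ is convex and differentiable on the whole space and $\mathcal{X}$ is closed and convex. With $\Lambda$ the Euclidean space of multipliers, put
\begin{equation*}
    u=\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad
    F(u)=\begin{pmatrix}g(x)-C^T\lambda\\ Cx-d\end{pmatrix},\qquad
    g=\nabla f,\qquad \Omega=\mathcal{X}\times\Lambda .
\end{equation*}
The saddle points of the Lagrangian are the solutions of
\begin{equation*}
    \text{VI}(\Omega,F):\qquad u^*\in\Omega,\qquad (w-u^*)^TF(u^*)\ge0,\quad\forall w\in\Omega .
\end{equation*}
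As in \cite{Long}, the solution set $\Omega^*$ is assumed nonempty. The map $F$ is continuous, because a differentiable convex function has a continuous gradient \cite[Corollary 25.5.1]{Roc}. It is monotone, because $g$ is monotone and the remaining linear part is skew. Consequently,
\begin{equation}
    (w-u^*)^TF(w)\ \ge\ (w-u^*)^TF(u^*)\ \ge\ 0,\quad \forall w\in\Omega,\ \forall u^*\in\Omega^* .
    \label{mono}
\end{equation}

\section{The Distributed Optimization Model}

In \eqref{P}, let each $f_i:\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable, with gradient $g_i$, and let each $\mathcal{X}_i$ be closed and convex. The agents form a connected undirected graph with positive edge weights, neighbor sets $\mathcal{N}_i$ and Laplacian $L=(l_{ij})$. Give agent $i$ its own copy $x_i$ of the variable. Since the kernel of $L$ consists of the constant vectors, \eqref{P} becomes the problem above with
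\begin{equation*}
    f(x)=\sum_{i=1}^N f_i(x_i),\qquad \mathcal{X}=\mathcal{X}_1\times\cdots\times\mathcal{X}_N,\qquad C=L\otimes I_n,\qquad d=0 .
\end{equation*}
The particular form of $C$ and $d$ is not used until Section~\ref{sec:dist}.

\section{The Projection-based Prediction-Correction Method}

\subsection{Motivation}

An iteration produces a predictor $\tilde u$ and a corrector $u^+=P_\Omega[z]$. Together with a solution $u^*$, these points form a triangle. Monotonicity gives a sign condition along the side from $u^*$ to $\tilde u$, the prediction gives one from $\tilde u$ to $u^+$, and the correction gives one from $u^+$ back to $u^*$. By \eqref{affine}, each condition bounds the change in squared distance from $z$ along its side. Around the triangle these changes sum to zero, so $z$ drops out, and $F$ with it. This is the cancellation in Carnot's classical criterion for perpendiculars to the sides of a triangle to be concurrent.

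The resulting bound has the form ``squared residual minus squared error'', familiar from \cite{SS,Nem}. In that form the acceptance test says directly that the unit step makes progress, and the optimal step can only do better.

\subsection{Scheme of the method}

Fix $\eta\in(0,1)$, $\gamma\in(0,2)$ and $u^0\in\Omega$. Iteration $k$ of PPCM \cite{Long} uses positive numbers $r_i^k$, $s_i^k$ and the matrices
\begin{equation*}
    R_k=\diag(r_1^kI_n,\dots,r_N^kI_n),\qquad S_k=\diag(s_1^kI_n,\dots,s_N^kI_n),\qquad H_k=\diag(R_k,S_k^{-1}).
\end{equation*}
Thus \eqref{proj} holds with $H=H_k$.

\paragraph*{Prediction step}
Compute $\tilde u^k=(\tilde x^k,\tilde\lambda^k)$ from
\begin{equation}
    \tilde x^k=P_{\mathcal{X}}\big[x^k-R_k^{-1}(g(x^k)-C^T\lambda^k)\big],\qquad
    \tilde\lambda^k=\lambda^k-S_k(C\tilde x^k-d),
    \label{pre}
\end{equation}
and set
\begin{equation*}
    \xi^k=\begin{pmatrix}g(x^k)-g(\tilde x^k)-C^T(\lambda^k-\tilde\lambda^k)\\0\end{pmatrix},\qquad
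    e^k=u^k-\tilde u^k,\qquad v^k=e^k-H_k^{-1}\xi^k .
\end{equation*}
The matrix $H_k$ must pass the acceptance test
\begin{equation}
    \|e^k-v^k\|_{H_k}=\|H_k^{-1}\xi^k\|_{H_k}\le\eta\|e^k\|_{H_k}.
    \label{test}
\end{equation}
In this notation \eqref{pre} reads $\tilde u^k=P_\Omega[u^k-H_k^{-1}(F(\tilde u^k)+\xi^k)]$, so \eqref{proj} gives
\begin{equation}
    (w-\tilde u^k)^T\big(F(\tilde u^k)-H_kv^k\big)\ge0,\quad\forall w\in\Omega .
    \label{previ}
\end{equation}

\paragraph*{Correction step}
Compute
\begin{equation}
    u^{k+1}=P_\Omega\big[u^k-\alpha_kH_k^{-1}F(\tilde u^k)\big],\qquad
    \alpha_k\in\{\gamma\alpha_k^*,\,1\},\qquad
    \alpha_k^*=\frac{\langle e^k,v^k\rangle_{H_k}}{\|v^k\|_{H_k}^2}.
    \label{cor}
\end{equation}
Either step length may be used at each iteration. By \eqref{test}, $v^k=0$ exactly when $e^k=0$, and in that case we set $\alpha_k^*=1$. The direction $d(u^k,\tilde u^k,\xi^k)$ of \cite{Long} is $H_kv^k$, so $\alpha_k^*$ is the step length analyzed there \cite[(4.24)]{Long}; see also Remark~\ref{rem:misprint}.

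\paragraph*{Condition on the parameters}
We assume that there are numbers $\beta_k>0$ such that
\begin{equation}
    \sup_k\|H_k\|<\infty \qquad\text{and}\qquad \beta_0H_0\succeq\beta_1H_1\succeq\beta_2H_2\succeq\cdots\succeq I .
    \tag{H}
\end{equation}
The $\beta_k$ appear only in the analysis.

\subsection{Theoretical analysis}

\begin{lemma}
\label{lem:con}
Let $c=\gamma(2-\gamma)(1-\eta^2)$. For every $u^*\in\Omega^*$ and every $k$,
\begin{equation*}
    \|u^{k+1}-u^*\|_{H_k}^2\le\|u^k-u^*\|_{H_k}^2-c\,\|e^k\|_{H_k}^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Drop the index $k$, write $u^+=u^{k+1}$, and let $\varphi(t)=\|e\|_H^2-\|e-tv\|_H^2$. The test \eqref{test} says that $\varphi(1)\ge(1-\eta^2)\|e\|_H^2$. If $e\neq0$, then $\varphi$ is a concave parabola with $\varphi(0)=0<\varphi(1)$ and vertex at $\alpha^*$. Hence $\alpha^*>0$ and
\begin{equation*}
    \varphi(\gamma\alpha^*)=\gamma(2-\gamma)\varphi(\alpha^*)\ge\gamma(2-\gamma)\varphi(1).
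\end{equation*}
Since $\gamma(2-\gamma)\le1$, both step lengths satisfy $\alpha>0$ and $\varphi(\alpha)\ge c\|e\|_H^2$. This also holds when $e=v=0$.

Put $z=u-\alpha H^{-1}F(\tilde u)$ and $y=u-\alpha v$, so that $u^+=P_\Omega[z]$. By \eqref{mono}, \eqref{previ} and \eqref{proj}, respectively,
\begin{equation*}
    \langle u-z,\ \tilde u-u^*\rangle_H\ge0,\qquad
    \langle y-z,\ u^+-\tilde u\rangle_H\ge0,\qquad
    \langle u^+-z,\ u^*-u^+\rangle_H\ge0 .
\end{equation*}
Apply \eqref{affine} to each:
\begin{align*}
    \|z-u^*\|_H^2-\|z-\tilde u\|_H^2&\le\|u-u^*\|_H^2-\|e\|_H^2,\\
    \|z-\tilde u\|_H^2-\|z-u^+\|_H^2&\le\|e-\alpha v\|_H^2-\|y-u^+\|_H^2,\\
    \|z-u^+\|_H^2-\|z-u^*\|_H^2&\le-\|u^+-u^*\|_H^2 .
\end{align*}
The left sides sum to zero. Therefore $\|u^+-u^*\|_H^2\le\|u-u^*\|_H^2-\varphi(\alpha)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Under (H), the sequence $\{u^k\}$ defined by \eqref{pre}, \eqref{test} and \eqref{cor} converges to a solution of VI$(\Omega,F)$.
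\end{theorem}

\begin{proof}
For $u^*\in\Omega^*$ let $V_k=\beta_k\|u^k-u^*\|_{H_k}^2$. By (H) and Lemma~\ref{lem:con},
\begin{equation*}
    \|u^k-u^*\|^2\le V_k\le\beta_0\|u^k-u^*\|_{H_0}^2,\qquad
    V_{k+1}\le\beta_k\|u^{k+1}-u^*\|_{H_k}^2\le V_k-c\|e^k\|^2 .
\end{equation*}
So $\{u^k\}$ is bounded and $e^k\to0$. By \eqref{test}, $\|v^k\|_{H_k}\le2\|e^k\|_{H_k}$, whence $\|H_kv^k\|\le2\|H_k\|\,\|e^k\|\to0$.

Along a subsequence, $u^k$ and $\tilde u^k$ tend to a common point $u^\infty\in\Omega$. Passing to the limit in \eqref{previ} shows that $u^\infty\in\Omega^*$. Now take $u^*=u^\infty$. Then $V_k$ is nonincreasing and tends to zero along the subsequence, so $\|u^k-u^\infty\|^2\le V_k\to0$.
\end{proof}

This completes the convergence proof. The rest of the paper concerns the scope of the theorem.

\begin{remark}
\label{rem:H}
Condition (H) holds in the following cases.
\begin{enumerate}
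    \item $H_k=t_kH$ for a fixed $H$ and any bounded sequence $t_k>0$. Take $\beta_k=\|H^{-1}\|/t_k$.
    \item $H_k\succeq mI$ and $(1+\varepsilon_k)H_k\succeq H_{k+1}$, where $m>0$, $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k<\infty$. This is the standard variable metric hypothesis \cite{CV,Shen}. Take $\beta_k=m^{-1}\prod_{j\ge k}(1+\varepsilon_j)$, a rescaling also used in the proof of \cite[Lemma 2.3]{CV}. Eventually constant sequences are included.
\end{enumerate}
The proof in \cite{Long} tacitly treats the $H_k$-norms as uniformly equivalent to the Euclidean norm, and chains its estimates as though $\|u^{k+1}-u^*\|_{H_{k+1}}\le\|u^{k+1}-u^*\|_{H_k}$ for all $u^*\in\Omega^*$. With constant $\beta_k$, these two properties are all that our proof takes from (H). It therefore applies whenever those steps of \cite{Long} are justified.
\end{remark}

\begin{remark}
The constant in \cite[Lemma 4.6]{Long} is $c/4$. The unit step is admitted in \cite[Remark 4.3]{Long} through a relaxation factor that depends on $k$, whereas the theorem there is proved for a fixed factor. Lemma~\ref{lem:con} covers both step lengths with one constant.
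\end{remark}

\begin{remark}
The nonsmooth setting of \cite[Remark 2.1]{Long} is covered as well, provided \eqref{test} and (H) hold. Let $f$ be finite and convex, let $g(x)\in\partial f(x)$, and let $\Omega^*$ consist of the points that solve the variational inequality for some subgradient. Monotonicity of $\partial f$ still gives $(w-u^*)^TF(w)\ge0$. Moreover, $\partial f$ has a closed graph and is bounded on bounded sets \cite[Theorems 24.4 and 24.7]{Roc}. It is thus enough to choose the subsequence so that $g(\tilde x^k)$ also converges.
\end{remark}

\section{PPCM for Distributed Consensus Optimization}
\label{sec:dist}

\subsection{Algorithm in detail}

Both \eqref{test} and (H) can be enforced by communication between neighbors, through a small change to the rule in \cite{Long}. Fix $\tau>0$, put $\mu=\sqrt{\tau/(1+\tau)}$, and scale the edge weights so that $\sum_j|l_{ij}|\le\mu$ for all $i$. Agent $i$ starts from its previous value of $r_i$ (any positive value when $k=0$) and doubles it, recomputing $\tilde x_i^k$, until
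\begin{equation}
    \sqrt{1+\tau}\,\|g_i(x_i^k)-g_i(\tilde x_i^k)\|\le\eta\, r_i^k\|x_i^k-\tilde x_i^k\| .
    \label{local}
\end{equation}
It sends $r_i^k$ to its neighbors together with $\tilde x_i^k$, sets $s_i^k=\eta^2\min\{r_j^k: j\in\mathcal{N}_i\cup\{i\}\}$, and uses $\alpha_k=1$.

\begin{corollary}
If each $g_i$ is Lipschitz continuous on $\mathcal{X}_i$, then under this rule all $x_i^k$ converge to one solution of \eqref{P}.
\end{corollary}

\begin{proof}
Inequality \eqref{local} holds once $r_i$ exceeds a fixed threshold. So only finitely many doublings occur, $H_k$ is eventually constant, and (H) holds. Drop the index $k$ and let $\delta=\lambda-\tilde\lambda$. Since $1/r_i\le\eta^2/s_j$ whenever $l_{ij}\ne0$, the Cauchy--Schwarz inequality and the symmetry of $L$ give
\begin{equation*}
    \|C^T\delta\|_{R^{-1}}^2\le\sum_i\frac{\mu}{r_i}\sum_j|l_{ij}|\,\|\delta_j\|^2\le\mu^2\eta^2\|\delta\|_{S^{-1}}^2 .
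\end{equation*}
Together with \eqref{local}, this yields
\begin{equation*}
    \|H^{-1}\xi\|_H^2\le(1+\tau)\|g(x)-g(\tilde x)\|_{R^{-1}}^2+(1+\tau^{-1})\|C^T\delta\|_{R^{-1}}^2\le\eta^2\|e\|_H^2 .
\end{equation*}
Thus \eqref{test} holds and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Algorithm 1 of \cite{Long} also lets $r_i$ decrease, and it takes $s_i=\eta^2r_i$. Its compliance with \eqref{test} is derived from \cite[Lemma 2.1]{Long}, which asserts that the operator norm induced by $\|\cdot\|_H$ does not depend on $H$. That assertion fails: the exchange of two coordinates has norm $2$ for $H=\diag(1,4)$. We make no claim for runs of that algorithm in which \eqref{test} or (H) is violated.
\end{remark}

\subsection{Examples and analysis}
\label{sec:ex}

Neither half of (H) can be deleted. The first two examples below work for every $\eta$, every $\gamma$ and both step lengths. Throughout, $N=2$, $n=1$ and the single edge has weight $1/2$, so that $C(1,1)^T=0$ and $Cb=b$ for $b=(1,-1)^T$.

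\subsubsection{Unbounded parameters}
Let $f_i(t)=t$ and $\mathcal{X}_i=[0,\infty)$, so that every solution has $x^*=0$. Take $x^0=(3,3)^T$, $\lambda^0=0$ and $H_k=2^{k+1}I$. The second half of (H) holds with $\beta_k=2^{-k-1}$. By induction, $\lambda^k=0$, $\xi^k=0$, $\alpha_k^*=1$ and
\begin{equation*}
    x_1^k=x_2^k=3-\sum_{j<k}\alpha_j2^{-j-1}>1 .
\end{equation*}
The test \eqref{test} is always passed, but the iterates do not approach a solution.

\subsubsection{Switching between two matrices}
Let $f_i=0$, $\mathcal{X}_i=\mathbb{R}$ and $\theta=\min\{\eta^2,1/12\}$. We use $R_k=rI$ and $S_k=sI$, where $(r,s)$ is either $(1/\theta,1)$ or $(1,\theta)$. Thus $s/r=\theta$ and the first half of (H) holds. The plane of points $u=(Xb,Yb)$, with $X,Y\in\mathbb{R}$, is invariant, and its only solution is the origin. On this plane the iteration is
\begin{equation*}
    \tilde X=X+\frac{Y}{r},\qquad \tilde Y=Y-s\tilde X,\qquad
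    X^+=X+\alpha\Big(\frac{1-\theta}{r}\,Y-\theta X\Big),\qquad Y^+=Y-\alpha(sX+\theta Y).
\end{equation*}
Both choices pass \eqref{test}, because
\begin{equation*}
    \|H^{-1}\xi\|_H^2=\frac{2(Y-\tilde Y)^2}{r}=\theta\,\frac{2(Y-\tilde Y)^2}{s}\le\eta^2\|e\|_H^2 .
\end{equation*}
Start at a nonzero point of the plane. Put $p=2X-Y$ and $q=X+2Y$, so that $5X=2p+q$ and $5Y=2q-p$.

If $|p|\ge|q|$, choose $(r,s)=(1/\theta,1)$. By the symmetry $u\mapsto-u$ we may assume $p>0$. Then $X\ge p/5$ and $Y\ge-3p/5$, so
\begin{equation*}
    p^+-p=\alpha\big[(1-2\theta)X+\theta(3-2\theta)Y\big]\ge\alpha(1-11\theta)\,p/5\ge0 .
\end{equation*}
If $|q|>|p|$, choose $(r,s)=(1,\theta)$ and assume likewise $q>0$. Then $Y\ge q/5$ and $X\le3q/5$, so
\begin{equation*}
    q^+-q=\alpha\big[(1-3\theta)Y-3\theta X\big]\ge\alpha(1-12\theta)\,q/5\ge0 .
\end{equation*}
Hence $\max\{|p|,|q|\}$ never decreases, whatever positive step lengths are used. The iterates cannot converge to a solution, even though $H_k$ and $H_k^{-1}$ are both bounded.

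\begin{remark}
\label{rem:misprint}
The step length is first printed in \cite[(4.12)]{Long} with the denominator $\|H_kv^k\|^2$ in place of $\|v^k\|_{H_k}^2$. The two formulas are treated there as the same, and the first must be a misprint. Take $f_i(t)=t^2/16$, $\mathcal{X}_i=\mathbb{R}$, $H_k=I/4$, $\eta=1/2$, $\gamma=1$, $x^0=(1,1)^T$ and $\lambda^0=0$. Then $\tilde x^k=x^k/2$ and $v^k=e^k/2$, so \eqref{test} and (H) hold. The first formula gives $\alpha_k=8$ and $x^{k+1}=-x^k$.
\end{remark}

\section{Conclusion}

The convergence of PPCM rests on two observations. The sign conditions supplied by monotonicity, prediction and correction telescope around a triangle, and the optimal step does at least as well as the unit step. They give a proof with one lemma, valid for all $\eta\in(0,1)$ and $\gamma\in(0,2)$, with no Lipschitz assumption beyond the acceptance test. Some control of the parameter matrices is indispensable, and for Lipschitz gradients the agents can provide it locally. We have not determined whether the tuning rule of \cite{Long}, which may raise and lower the parameters indefinitely, leads to convergence whenever it is well defined.

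\end{document}
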